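\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\PoA}{\mathrm{PoA}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Hourly Billing in the Smart Grid:\\ Two Theorems by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Jacquot, Beaude, Gaubert and Oudjane (2017) on hourly proportional billing. The first states that, with convex system costs and nondecreasing prices, the consumption game has an equilibrium, and that the users' equilibrium loads are unique under a curvature condition on the prices. We obtain uniqueness by completing one square. The second bounds the price of anarchy by $1+3\rho/4$ for increasing affine prices with nonnegative coefficients, where $\rho\le 1$ bounds the share of a price that depends on the load. Completing two squares gives the smaller bound $3/(3-\rho)\le 1+\rho/2$. The proofs need no eigenvalue estimate and no optimization of smoothness parameters.
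\end{abstract}

\section{Introduction}

Demand Side Management lets flexible appliances move their consumption away from the hours at which electricity is expensive to produce. When each household schedules its own appliances, the billing rule defines a game. The provider then needs to know whether this game has a single outcome, and how much that outcome costs.

Mohsenian-Rad \textit{et al} \cite{MR} proposed to share the system cost according to daily consumption. For the sake of fairness, Baharlouei \textit{et al} \cite{Bah} proposed to share it hour by hour. Jacquot \textit{et al} \cite{JBGO} stated two theorems on the hourly rule: one on existence and uniqueness of the equilibrium, and one on its price of anarchy for affine prices.

The arguments outlined in \cite{JBGO} use two different tools. For uniqueness, the condition of Rosen \cite{Rosen} is checked by applying a matrix perturbation theorem to a Jacobian. For efficiency, the local smoothness method \cite{RS} is applied with two parameters that are algebraic functions of the prices. The longer paper \cite{JBGO2} develops these results. It derives the efficiency bound from a finer estimate, which we neither use nor reprove, under an additional hypothesis that the prices of different hours are comparable. It also proves uniqueness for convex, strictly increasing prices when each user has a single energy constraint. Recently, Harks \cite{Harks} characterized the price classes, closed under positive affine maps, that give uniqueness for all compact convex strategy sets. His proof uses an extremal inequality and its equality case. His condition does not depend on how the load is shared among the users, whereas that of \cite{JBGO} does.

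This paper makes two contributions. First, we prove the uniqueness theorem of \cite{JBGO} by one identity, in which its curvature hypothesis is exactly the positivity of a coefficient. Second, we prove its efficiency theorem in a few lines, with $1/2$ in place of $3/4$ and with no comparability hypothesis. Beyond calculus, the only result we invoke is the classical existence theorem for convex games.

The ingredients have known origins. Adding the first-order conditions of two equilibria is the method of \cite{Rosen}, and the resulting quadratic form is also treated directly in \cite{Harks}. The quadratic estimate in our efficiency proof is the one behind the bound $3/2$ of Cominetti, Correa and Stier-Moses \cite{CCS} for affine routing games. The idea that a large fixed part in the prices improves such a bound is due to Correa, Schulz and Stier-Moses \cite{CSS}, for nonatomic games. Our point is that these elementary steps suffice for both theorems.

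Section~\ref{sec:game} describes the game and Section~\ref{sec:eff} the measure of efficiency. Section~\ref{sec:HP} contains the two theorems and their proofs. Section~\ref{sec:ex}, which these proofs do not need, shows that our bound is sharp when it is expressed through the equilibrium loads.

\section{Energy Consumption Game}
\label{sec:game}

We use the model of \cite{JBGO}, with a finite set $\mathcal N$ of users and a finite set $\mathcal H$ of hours.

\subsection{Consumer constraints}

User $n$ gives the power $x^h_{na}$ to appliance $a$ at hour $h$, subject to
\begin{equation}
\label{eq:cons}
\sum_h x^h_{na}=E_{na},\qquad
0\le \underline x^h_{na}\le x^h_{na}\le \overline x^h_{na}.
\end{equation}
The load of this user is $\ell^h_n:=\sum_a x^h_{na}$. Let $\mathcal L_n$ be the set of vectors $\bm\ell_n=(\ell_n^h)_h$ allowed by \eqref{eq:cons}, and let $\mathcal L:=\prod_n\mathcal L_n$. The two theorems use only that $\mathcal L_n$ is a nonempty compact convex subset of $\mathbb R_+^{\mathcal H}$. For profiles $\bm\ell,\bm y\in\mathcal L$, the total loads are written $\ell^h:=\sum_n\ell_n^h$ and $y^h:=\sum_n y_n^h$.

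Bills depend only on the loads, so we take $\mathcal L_n$ as the strategy set of user $n$. Uniqueness therefore refers to $(\ell^h_n)_{n,h}$. This is necessary, since two identical appliances of one user can exchange their schedules without changing any bill.

\subsection{System cost functions}

Supplying a total load $u\ge0$ at hour $h$ costs $C_h(u)\ge0$. As in \cite{JBGO}, $C_h$ is increasing and strictly convex. The unit price is $c_h(u):=C_h(u)/u$. Whenever a derivative of $c_h$ appears in a statement, it is assumed to exist for $u>0$. Our prices will be nondecreasing, so they extend continuously to $u=0$.

In the \emph{quadratic case without constant term},
\begin{equation}
\label{eq:quad}
C_h(u)=a_1^hu+a_2^hu^2,\qquad c_h(u)=a_1^h+a_2^hu,
\end{equation}
the assumptions on $C_h$ mean that $a_1^h\ge0$ and $a_2^h>0$.

\section{Measuring Efficiency}
\label{sec:eff}

Let $b_n(\bm\ell)$ be the bill of user $n$. A profile $\bm\ell\in\mathcal L$ is a \emph{Nash Equilibrium} (NE) if each $\bm\ell_n$ minimizes $b_n$ over $\mathcal L_n$ when the loads of the other users are held fixed. The social cost is $\SC:=\sum_n b_n$.

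\begin{definition}[\cite{KP}] \emph{Price of Anarchy.}
When the minimal social cost is positive, we set
\[
\PoA:=\frac{\sup\{\SC(\bm\ell):\bm\ell\text{ is a NE}\}}
{\min\{\SC(\bm y):\bm y\in\mathcal L\}}.
\]
\end{definition}

\section{Hourly Proportional Billing:\\ Uniqueness and Efficiency}
\label{sec:HP}

\subsection{Hourly Proportional billing: definition}

Each user pays the unit price of each hour on his own load:
\[
b_n(\bm\ell)=\sum_h \ell_n^h\,c_h(\ell^h),
\qquad \SC(\bm\ell)=\sum_h C_h(\ell^h).
\]
The derivative of $b_n$ with respect to $\ell_n^h$ is the marginal bill\footnote{At $\ell^h=0$ the one-sided derivative is $c_h(0)$, so the second term of \eqref{eq:g} is read as $0$. With this convention $g_n^h$ is continuous there. Indeed, convexity gives $uC_h'(u)\le C_h(2u)-C_h(u)$, hence $0\le uc_h'(u)\le 2(c_h(2u)-c_h(u))\to0$ as $u\to0$.}
\begin{equation}
\label{eq:g}
g_n^h(\bm\ell):=c_h(\ell^h)+\ell_n^h\,c_h'(\ell^h).
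\end{equation}
At a NE $\bm\ell$, the derivative of $b_n$ along the segment from $\bm\ell_n$ to any $\bm y_n\in\mathcal L_n$ is nonnegative at its starting point. Summing over the users gives
\begin{equation}
\label{eq:VI}
\sum_h\sum_n g_n^h(\bm\ell)\,(y_n^h-\ell_n^h)\ge0
\qquad\text{for all }\bm y\in\mathcal L .
\end{equation}

\subsection{Properties}

The first result is \cite[Thm.~1]{JBGO}.

\begin{theorem}
\label{th:unique}
If $c_h'\ge0$ for all $h$, the game has a NE. Suppose moreover that, for every $\bm\ell\in\mathcal L$ and every $h$ with $\ell^h>0$,
\begin{equation}
\label{eq:curv}
\frac{(\ell^h)^2}{\sum_n(\ell_n^h)^2}>
\left(\frac{\ell^h c_h''(\ell^h)}{2c_h'(\ell^h)}\right)^2 ,
\end{equation}
which presupposes $c_h'(\ell^h)>0$. Then the NE is unique.
\end{theorem}

\begin{IEEEproof}
\emph{Existence.} A game with nonempty compact convex strategy sets has a NE if each cost is continuous in the profile and convex in the player's own strategy \cite[Thm.~1]{Rosen}. So it suffices to check that $u\mapsto u\,c_h(u+s)$ is convex for each $s\ge0$. For $u>0$, its derivative is
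\[
(1-\theta)\,c_h(L)+\theta\,C_h'(L),
\qquad L=u+s,\quad \theta=u/L .
\]
This expression is nondecreasing in $L$, since $c_h$ and $C_h'$ are. It is nondecreasing in $\theta$, since $C_h'(L)-c_h(L)=Lc_h'(L)\ge0$. Both $L$ and $\theta$ are nondecreasing in $u$, which proves convexity.

\emph{Uniqueness.} Let $\bm\ell$ and $\bm y$ be two NE. For $t\in[0,1]$, define the continuous functions
\[
\varphi_h(t):=\sum_n g_n^h\big(\bm\ell+t(\bm y-\bm\ell)\big)\,(y_n^h-\ell_n^h).
\]
Applying \eqref{eq:VI} at $\bm y$ and at $\bm\ell$ gives
\[
\sum_h\varphi_h(1)\le0\le\sum_h\varphi_h(0).
\]
If $\bm\ell$ and $\bm y$ agree at hour $h$, then $\varphi_h=0$. It is thus enough to show that $\varphi_h'>0$ on $(0,1)$ whenever $\bm d:=(y_n^h-\ell_n^h)_n\neq0$.

Put $\bm z:=(\ell_n^h)_n+t\bm d$, $Z:=\sum_n z_n$ and $D:=\sum_n d_n$. Loads are nonnegative and $\bm d\ne0$, so $Z>0$ for $0<t<1$. We have $\varphi_h(t)=c_h(Z)D+c_h'(Z)\langle\bm z,\bm d\rangle$. Differentiate and complete the square, with $\kappa:=c_h''(Z)/(2c_h'(Z))$:
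\begin{align*}
\frac{\varphi_h'(t)}{c_h'(Z)}
&=D^2+\|\bm d\|^2+2\kappa D\langle\bm z,\bm d\rangle\\
&=\|\bm d+\kappa D\bm z\|^2+\big(1-\kappa^2\|\bm z\|^2\big)D^2 .
\end{align*}
Condition \eqref{eq:curv} says precisely that $\kappa^2\|\bm z\|^2<1$. Hence the second term is positive if $D\neq0$. If $D=0$, the sum equals $\|\bm d\|^2>0$.
\end{IEEEproof}

We turn to efficiency. The next result contains \cite[Thm.~2]{JBGO}, which is the bound $\PoA\le1+\frac34\rho$ with $\overline\ell^h$ the maximal load at hour $h$. For instance, one may take $\overline\ell^h=\sum_{n,a}\overline x_{na}^h$, after discarding the hours that nobody can use.

\begin{theorem}
\label{th:PoA}
Consider the quadratic case \eqref{eq:quad}, with positive total demand. For each $h$, let $\overline\ell^h>0$ be any upper bound on the total equilibrium load at hour $h$, and set
\[
\rho:=\max_h\frac{1}{1+a_1^h/(a_2^h\overline\ell^h)}\in(0,1].
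\]
Then
\begin{equation}
\label{eq:PoA}
\PoA\le\frac{3}{3-\rho}\le 1+\frac{\rho}{2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\bm\ell$ be a NE and let $\bm y\in\mathcal L$. Fix an hour and omit its index, so that $\ell$ and $y$ are the total loads. From $(\ell_n-y_n/2)^2\ge0$ and $y_n\ge0$ we get
\[
\sum_n\ell_n(y_n-\ell_n)\le\tfrac14\sum_n y_n^2\le\tfrac14y^2 .
\]
Since $g_n(\bm\ell)=a_1+a_2\ell+a_2\ell_n$, it follows that
\begin{align*}
C(\ell)-C(y)&+\sum_n g_n(\bm\ell)(y_n-\ell_n)\\
&=a_2\Big[y(\ell-y)+\sum_n\ell_n(y_n-\ell_n)\Big]\\
&\le a_2\big[y\ell-\tfrac34y^2\big]
\le\tfrac13a_2\ell^2
\le\tfrac{\rho}{3}\,C(\ell).
\end{align*}
The second inequality is $(2\ell-3y)^2\ge0$. The third holds because $\ell\le\overline\ell$ and $a_2u^2/C(u)=1/(1+a_1/(a_2u))$ is nondecreasing in $u>0$. Summing over the hours and using \eqref{eq:VI},
\[
\SC(\bm\ell)-\SC(\bm y)\le\tfrac{\rho}{3}\,\SC(\bm\ell).
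\]
Taking $\bm y$ optimal gives the first bound in \eqref{eq:PoA}. The second follows from $3-\rho\ge2$.
\end{IEEEproof}

For comparison, the argument outlined in \cite{JBGO} sets $r_h=a_1^h/(a_2^h\overline\ell^h)$ and bounds the PoA by $\lambda/(1-\mu)$, where
\begin{align*}
\mu&=\max_h\frac{\sqrt{1+(1+r_h)^2}-1}{(1+r_h)^2},\\
\lambda&=\max_h\frac{(1+r_h\mu)^2+\mu}{4(1+r_h)\mu}.
\end{align*}
This $\lambda$ is unbounded when one $r_h$ grows while another stays fixed. That route therefore needs a comparability hypothesis, such as the one in \cite[Thm.~2]{JBGO2}. The proof above corresponds to $\lambda=1$ and $\mu=\rho/3$. With $\lambda=1$, the coefficients $a_1^h$ cancel in the hourly identity, and they enter only in the last inequality.

\section{A Worst-Case Example}
\label{sec:ex}

The two squares in the last proof vanish when the whole load $y$ of an hour belongs to one user, with $\ell_n=\ell/3$ and $y=2\ell/3$. We arrange such hours in levels, in the spirit of the lower bound constructions of \cite{RS}.

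\begin{proposition}
For each $\rho\in(0,1]$, there are games \eqref{eq:cons}--\eqref{eq:quad} with one appliance per user, and bounds $\overline\ell^h$ on their equilibrium loads giving this value of $\rho$, whose PoA is arbitrarily close to $3/(3-\rho)$.
\end{proposition}

\begin{IEEEproof}
Fix an integer $K\ge1$ and put $q:=(3+\rho)/(3+2\rho/K)$. Both hours and users are indexed by pairs $(k,i)$, with level $0\le k\le K$ and $1\le i\le K$. The prices at level $0$ and at level $k\ge1$ are
\[
c_0(u)=1+\frac{1+u}{K},\quad
c_k(u)=q^{k-1}\Big(1-\rho+\frac{\rho\,2^k u}{3}\Big).
\]
User $(k,i)$ may consume at his \emph{home} hour $(k,i)$ and, if $k<K$, at all hours of level $k+1$. Let $\bm\ell$ be the profile in which he puts $2^{-k}$ at home if $k\ge1$, nothing at home if $k=0$, and $2^{-k}/K$ on each hour of level $k+1$ if $k<K$. His demand is the sum of these amounts, and he may split it freely among his allowed hours.

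Under $\bm\ell$, an hour of level $k\ge1$ has load $3\cdot2^{-k}$ and price $q^{k-1}$. The marginal bill there is $q^{k-1}(1+\frac\rho3)$ for the home user, and $q^{k-1}(1+\frac{2\rho}{3K})$ for the users of level $k-1$. By the choice of $q$, each user of level $k\ge1$ has the same marginal bill at all his allowed hours. A user of level $0$ has marginal bill $1+\frac{2\rho}{3K}$ where he consumes, and the larger value $1+\frac1K$ at home. Each bill is convex in the user's own load, so $\bm\ell$ is a NE. It is the only one by Theorem~\ref{th:unique}.

Take $\overline\ell^h=3\cdot2^{-k}$ at level $k\ge1$, and $\overline\ell^h=\rho$ at level $0$. The maximum in Theorem~\ref{th:PoA} then equals $\rho$.

Let $S:=\sum_{k=1}^K2^{-k}q^{k-1}$, so that $\SC(\bm\ell)=3KS$. If every user consumes at home only, the loads are $1$ at level $0$ and at most $2\cdot2^{-k}$ at level $k\ge1$. Therefore
\[
\PoA\ge\frac{3S}{1+2/K+2(1-\rho/3)S}.
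\]
As $K\to\infty$, $q$ increases to $1+\rho/3<2$, so $S\to3/(3-\rho)$. The right-hand side then also tends to $3/(3-\rho)$.
\end{IEEEproof}

\section{Conclusion}

Once the equilibrium is known to exist, both theorems of \cite{JBGO} follow from the first-order inequality \eqref{eq:VI} and a computation within a single hour. One square gives uniqueness of the loads under the curvature condition \eqref{eq:curv}. Two squares give $\PoA\le3/(3-\rho)$ for the affine prices \eqref{eq:quad}. This bound is best possible when $\overline\ell^h$ is only required to bound the equilibrium load. When $\overline\ell^h$ bounds every feasible load and $\rho<1$, we do not claim that it is sharp.

\end{document}
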